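# Online Conformal Abstention with Pathwise Risk Control and Optimal Answer Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative system that learns from thumbs-up/down feedback should keep the error rate of its answers below a level $\alpha$ and still answer often. For $T$ adversarial rounds and $H$ thresholds, Lee, Jung and Park bound the violation of this constraint by $O(\sqrt{T\ln H})$ with high probability. However, their learner can abstain on almost every round even when always answering is safe. We give a learner, VoCA, whose violation bound is smaller, holds on every sample path at every time, and comes with an optimal guarantee on the number of answers.

(i) Against thresholds whose risk stays below some $\beta<\alpha$, any violation budget $B\gg\ln H$ suffices to answer a $1/R^*(\alpha,\beta)$ fraction as often, up to $o(T)$. The constant $R^*$ is explicit, and no learner with sublinear violation improves it.

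(ii) Against thresholds whose risk stays below $\alpha$ itself, violation $o(\sqrt{T\ln H})$ suffices to answer a $1/\ln\ln T$ fraction as often. On fine grids this fraction is optimal, including its leading constant.

## 1 Introduction

Abstention lets a language model limit its error rate by declining the questions on which its confidence is low [2, 3]. After deployment, the confidence threshold has to be learned from questions that may drift or be chosen adversarially, and only the answers that are shown receive feedback.

Lee, Jung and Park [1] formalized this problem and proposed the learner ExAUL. Their main theorem bounds the *violation* $\mathcal V_T$, the total error minus $\alpha$ times the number of answers $N_T$, by $O(\sqrt{T\ln H})$ with high probability. The selective risk (SR), which is the average error per answer, is then at most $\alpha+O(\sqrt{T\ln H})/N_T$. The theorem does not bound $N_T$ from below, and a learner that never answers has no violation at all. A better violation bound is therefore meaningful only together with a guarantee on $N_T$. This leads to our question: *how small can the violation be for a learner that answers as often as any valid learner can?*

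We compare the learner with thresholds whose SR stays below a level $\beta\le\alpha$. We say that it has *ratio* $R$ if $R$ times its number of answers is at least theirs, up to $o(T)$. Table 1 summarizes the results. The optimal ratio $R^*$ grows like $\ln\frac{\alpha}{\alpha-\beta}$ as $\beta\uparrow\alpha$. For $\alpha=0.1$ and $\beta=0.09$ it is about $1.60$, while the ratio of ExAUL is at least $10$.

**Table 1.** Guarantees under adversarial bandit feedback. Optimality is proved in Theorem 3.

| Comparator | Learner | Violation | Ratio |
|---|---|---|---|
| $\beta<\alpha$ | ExAUL | $O(\sqrt{T\ln H})$, with high probability | at least $\alpha/(\alpha-\beta)$ |
| $\beta<\alpha$ | VoCA (Theorem 1) | any $B\gg\ln H$, surely | $R^*(\alpha,\beta)$, optimal |
| $\beta=\alpha$ | ExAUL | $O(\sqrt{T\ln H})$, with high probability | $\Omega((T/\ln H)^{1/4})$ |
| $\beta=\alpha$ | VoCA (Theorem 2) | $o(\sqrt{T\ln H})$, surely | $\ln\ln T$, optimal |

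VoCA has two parts. A bandit rule replaces each unknown error by a known *charge*, and it conserves weight in a way that bounds the total undercharge without any concentration inequality. A spending rule turns the slack earned on safe answers into *vouchers* for riskier ones. With the vouchers switched off, VoCA keeps the regret rate of ExAUL and has violation at most $\alpha\sqrt{T\ln H}$ surely (Corollary 1).

### 1.1 Related Work

**Online Selective Prediction.** The closest work is [1], whose protocol we adopt. Humbert et al. [4] give pathwise error bounds for arbitrary streams. Their optimality results are stochastic, and their rule may stop selecting forever. Khosravi and Huo [5] control the SR at all times under a stability hypothesis. For coverage constraints, Gollapudi et al. [6] study efficiency against a stochastic benchmark, and Srinivas [7] gives a competitive analysis of interval length. Gangrade et al. [8] consider the opposite feedback model, where labels arrive on abstention. We know of no earlier optimal answer rate for SR control on adversarial streams.

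**Constrained Learning and Knapsack Problems.** Under adversarial long-term constraints, sublinear regret and sublinear violation are incompatible in general [9], which motivates competitive ratios [10]. Bernasconi et al. [11] allow the budget to be replenished. Their ratio is constant when the initial budget is linear in $T$ or a void action strictly replenishes it, and neither condition holds here. Ao et al. [12] cast online false discovery control as a knapsack problem with replenishment and use a benchmark that is feasible at all times, as we do. Their guarantees concern stochastic arrivals whose error probabilities are revealed in advance. Bienkowski et al. [13] study adversarial signed items of known size in a knapsack bounded on both sides.

**Origins of the Techniques.** Reinvesting earned slack is the idea of $\alpha$-investing [14]. Spreading a budget over price levels, and testing a learner with a ladder of improving offers, come from one-way trading [15]. The feedback model is apple tasting [16], where trade-offs between the two kinds of mistakes were already studied. Our charges are in the spirit of defensive forecasting [17], and Bechavod et al. [18] use forecasts to transfer constraints from predicted to true outcomes. The bandit rule favors one distinguished action as in [19]. It uses a bonus like that of Exp3.P [20] and an offset like that of Exp3-IX [21]. Sharing one observation among all answering thresholds is the feedback unlocking of [1].

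## 2 Efficient Risk-Controlled Abstention Under Adversarial Bandit Feedback

Fix $\alpha\in(0,1)$, a horizon $T$, and the grid $\mathcal H=\{k/(H-1):0\le k\le H-1\}$ with $H\ge2$. Round $t$ proceeds as follows.

1. The adversary, knowing the past, chooses a question and its true answer. These determine the score $f_t\in[0,1)$ and the error $e_t\in[0,1]$ of the generator's response.
2. The learner sees $f_t$ and either answers ($I_t=1$) or abstains ($I_t=0$), possibly at random.
3. The learner observes $e_t$ only if $I_t=1$.

A threshold $\tau\in\mathcal H$ answers when $h_t(\tau):=\mathbb 1(f_t\ge\tau)$ equals $1$. Our upper bounds use no property of the grid except that some member of $\mathcal H$ answers in each round. Define

$$N_t:=\sum_{s\le t}I_s,\qquad \mathcal V_t:=\sum_{s\le t}I_s(e_s-\alpha),\qquad \mathrm{SR}_t:=\alpha+\frac{\mathcal V_t}{N_t},$$

with $\mathrm{SR}_t:=\alpha$ if $N_t=0$. The selection inefficiency of [1] is $1-N_T/T$. Define $N_t(\tau)$, $\mathcal V_t(\tau)$ and $\mathrm{SR}_t(\tau)$ in the same way, with $h_s(\tau)$ in place of $I_s$. For a confidence level $\delta\in(0,1)$ we write $L:=\ln(4H^2/\delta)$.

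**Goal.** For $0<\beta\le\alpha$, the *overdraft* of $\tau$ at level $\beta$ is

$$b_t^\beta(\tau):=\max_{0\le t'\le t}\ \sum_{s\le t'}h_s(\tau)(e_s-\beta).$$

It is zero exactly when the average error of the answers of $\tau$ has never exceeded $\beta$. We want $\mathcal V_t$ to be small at all times, and $N_t$ to be comparable to $N_t(\tau)$ for every $\tau$ with small overdraft. Thresholds that are feasible only at the final time are treated in Section 4.

## 3 VoCA: Online Conformal Abstention with Vouchers

We first show why regret minimization answers too rarely (Section 3.1). We then reduce abstention to a pricing problem (Section 3.2), convert bounds on charges into bounds on $\mathcal V_t$ and $N_t$ (Section 3.3), and give a bandit rule that supplies those bounds (Section 3.4). All proofs are in Appendix A.

### 3.1 Regret Minimization and Its Limit

ExAUL assigns $\tau$ the loss $[1-h_t(\tau)+\lambda(h_t(\tau)(e_t-\alpha)+\alpha)]/(1+\lambda)$, where $\lambda=\sqrt T$. The regret for this loss satisfies

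$$(1+\lambda)\,\mathrm{Reg}_T=\max_{\tau\in\mathcal H}\big[N_T(\tau)-N_T+\lambda(\mathcal V_T-\mathcal V_T(\tau))\big].\tag{1}$$

By [1, Theorem 4], with probability at least $1-\delta$ ExAUL has

$$\mathrm{Reg}_T\le4\sqrt{T\ln H}+\big(1+\sqrt{T/\ln H}\big)\ln(2/\delta).\tag{2}$$

Small regret forces $\mathcal V_T$ to be nearly as negative as that of the best threshold. The learner is thus unable to spend the slack it earns.

**Proposition 1.** *Fix $0<\beta\le\alpha<1$ and $\delta\in(0,1)$. Let $T$ be large and $3\le H\le\exp(\sqrt T)$. There is a fixed sequence with $b_T^\beta(0)=0$ and $N_T(0)=T$ on which every run satisfying (2) has*

$$N_T\le(1-\beta/\alpha)\,T+O\big(T^{3/4}(\ln H)^{1/4}\big).$$

### 3.2 Reduction: From Conformal Abstention to Pricing

A *voucher* is a number in $(\alpha,1]$, which we read as permission to give one answer with that error. The learner keeps a wallet of vouchers. The *price* $\theta_t$ is the largest value in the wallet at the start of round $t$, or $\alpha$ if the wallet is empty. Each round is of one of two types and carries a *charge* $u_t$.

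- In a **firm** round the learner answers, and $u_t=0$.
- In a **tentative** round $u_t=\theta_t$. The learner may answer or abstain, but must answer if $\theta_t=1$. If it answers and the wallet is nonempty, one voucher of value $\theta_t$ is removed.

The wallet is filled according to a *schedule*, which consists of positive integers $K_1,K_2,\dots$ and finite multisets of vouchers $C_0,C_1,\dots$, called batches. Put $K_0:=0$ and $F_i:=K_0+\dots+K_i$. The wallet starts as $C_0$, and for $i\ge1$ the batch $C_i$ is added at the end of the $F_i$-th firm round. Write

$$\mathrm{cost}(C):=\sum_{v\in C}(v-\alpha),\qquad n_i(\phi):=\#\{v\in C_i:v>\phi\}.$$

The schedule is *affordable* if $\mathrm{cost}(C_i)\le\alpha K_i$ for all $i\ge1$.

Charges need not predict individual errors. We require only that the learner is not undercharged and that a comparator $\tau$ is not overcharged, up to constants $B,D\ge0$:

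$$\sum_{s\le t}I_s(e_s-u_s)\le B\quad\text{for all }t\le T,\tag{U}$$

$$\sum_{s\le t}h_s(\tau)(u_s-e_s)\le D\quad\text{for all }t\le T.\tag{O}$$

### 3.3 Charge-to-SR Conversion

The following lemma is deterministic. It holds however the types of the rounds and the tentative decisions are chosen.

**Lemma 1.** *Consider any run with an affordable schedule, and let $t\le T$.*

*(a) If (U) holds, then $\mathcal V_t\le B+\mathrm{cost}(C_0)$.*

*(b) Let $0<\beta\le\alpha$, and suppose that $\tau$ satisfies (O) and $b_t^\beta(\tau)\le b$. Put $P_0:=b+D+\beta K_1$ and $P_i:=\beta K_{i+1}$ for $i\ge1$. Suppose that $R\ge1$ and $Y_0,Y_1,\ldots\ge0$ satisfy*

$$\min\Big\{T,\frac{P_i}{\phi-\beta}\Big\}\le R\,n_i(\phi)+(R-1)K_i+Y_i\quad\text{for all }i\ge0,\ \phi\in[\alpha,1),\tag{3}$$

*where $P_i/0:=\infty$. Then $R\,N_t\ge N_t(\tau)-\sum_{i:F_i\le T}Y_i$.*

Here $P_i$ bounds the slack that the comparator gains between two batches, and the left side of (3) is the number of answers this slack buys at price $\phi$. Condition (3) asks each batch to keep up with that number at every price.

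To meet it, fix $\beta$ and $R$. For $P>0$ and $x\ge0$, let $C(P,x)$ be the batch with values

$$\min\Big\{1,\ \beta+\frac{P}{x+Rj}\Big\}\qquad\text{for integers }j\ge1\text{ with }x+Rj\le T,\tag{4}$$

where values not exceeding $\alpha$ are discarded.

### 3.4 VoCA: Pricing from Bandit Feedback

Algorithm 1 keeps a weight $w_t(\tau)$ for each threshold and a reserve weight $c_t$. It is more likely to answer when the answering thresholds are heavy relative to the reserve. If the error exceeds the charge, weight moves from those thresholds to the reserve, and otherwise it moves back. Apart from a small bonus, total weight is conserved.

> **Algorithm 1** (VoCA)
>
> **Input:** $T$, $\mathcal H$, $\alpha$, a budget $B\ge1$, a schedule, and a bound $\bar\theta\in[\alpha,1]$ on all voucher values.
>
> Set $\kappa=1/B$, $\sigma=1/(4T)$, $r=B^2/(12\bar\theta T)$, $c_1=1$, and $w_1(\tau)=1/H$ for all $\tau$.
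>
> For $t=1,\dots,T$:
>
> 1. Let $a_t=\sum_\tau h_t(\tau)w_t(\tau)$, $\ z_t=a_t/c_t+\sigma$, and $p_t=\min\{1,\ r(z_t-2\kappa)_+\}$.
> 2. Declare the round firm if $p_t=1$ and tentative otherwise. This fixes $u_t$.
> 3. Draw $J_t\sim\mathrm{Bernoulli}(p_t)$. Answer if and only if $J_t=1$ or $\theta_t=1$.
> 4. With $y_t=\exp(\kappa(e_t-u_t))-1$, which is needed only if $J_t=1$, set
> $$c_{t+1}=c_t(1+J_ty_t),\qquad w_{t+1}(\tau)=w_t(\tau)\Big(1+h_t(\tau)\frac{c_t}{a_t}(\sigma-J_ty_t)\Big).$$
> 5. Update the wallet as in Section 3.2.

The probability $p_t$ is nondecreasing in $f_t$ and constant between consecutive grid points. If the randomness for step 3 is drawn first, the decision is therefore that of a random threshold $\tau_t\in\mathcal H$ chosen before the question arrives, as in [1].

**Lemma 2.** *Algorithm 1 satisfies (U) surely. For every $\delta\in(0,1)$, with probability at least $1-\delta$, every $\tau\in\mathcal H$ satisfies (O) with $D=12\bar\theta TL/B$.*

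**Regret Bound.** The empty schedule already strengthens the guarantee of [1] on its own terms.

**Corollary 1.** *With no vouchers and $\bar\theta=\alpha$, Algorithm 1 has $\mathcal V_t\le B$ surely for all $t\le T$. With probability at least $1-\delta$, it has $\mathrm{Reg}_T\le\sqrt T+B+12\alpha TL/B$.*

For $B=\max\{1,\alpha\sqrt{T\ln H}\}$, this regret is within an absolute constant factor of (2). By Proposition 1, a learner that answers more often has to give up (2).

**SR Violation Bound with a Margin.** For $0<\beta<\alpha$, let $R^*(\alpha,\beta)$ be the least $R\ge1$ such that

$$\Gamma(R):=\int_{R-1}^\infty\big(\min\{1,\beta+\beta/x\}-\alpha\big)_+\,dx\ \le\ \alpha R.\tag{5}$$

We have $R^*=1$ exactly when $\beta\ln\frac{1-\beta}{\alpha-\beta}\le\alpha$. Whenever $R^*\ge1/(1-\beta)$, it is given by the Lambert function $W$:

$$R^*=1+W\Big(\frac{\beta}{\alpha-\beta}\exp(-1-\alpha/\beta)\Big).\tag{6}$$

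**Theorem 1.** *Let $0<\beta<\alpha<1$, $B\ge1$, $R=R^*(\alpha,\beta)$ and $K=\lceil\sqrt T\rceil$. Run Algorithm 1 with $\bar\theta=1$, $C_0=\emptyset$, and $K_i=K$, $C_i=C(\beta K,(R-1)K)$ for $i\ge1$. Against any adaptive adversary, surely,*

$$\mathcal V_t\le B\qquad\text{for all }t\le T.$$

*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\le T$ and $\tau\in\mathcal H$,*

$$R^*N_t\ \ge\ N_t(\tau)-\frac{b_t^\beta(\tau)+12TL/B+3\alpha\sqrt T}{\alpha-\beta}.$$

For fixed $\alpha,\beta,\delta$, the subtracted term is $o(T)$ as soon as $B/\ln H\to\infty$ and the overdraft is $o(T)$. For example, take $B=\ln H\cdot\ln T$ and suppose that some such threshold answers a constant fraction of the rounds. Then so does VoCA, and $\mathrm{SR}_T\le\alpha+O(\ln H\ln T/T)$. The rate in [1] is $\sqrt{\ln H/T}$, and it requires the assumption that the learner's inefficiency stays away from $1$.

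**SR Violation Bound without a Margin.** The ratio $R^*$ diverges as $\beta\uparrow\alpha$. At $\beta=\alpha$ we let the $K_i$ grow geometrically. There are then roughly $\ln T$ batches, so each may ignore opportunities worth fewer than roughly $T/\ln T$ answers. Covering the remaining scales costs a factor of only $\ln\ln T$.

**Theorem 2.** *Let $T\ge100$, $B\ge1$, $b\ge0$ and $\delta,\zeta\in(0,1)$. Put*

$$\ell:=\ln\ln T,\qquad R:=\Big(1+\frac2\ell\Big)\ln\frac{\ell\ln T}{\zeta},\qquad P:=b+\frac{24\alpha TL}{B}+2\alpha\ell.$$

*There is a schedule with $\bar\theta=\min\{1,2\alpha\}$ for which Algorithm 1 has the following properties against any adaptive adversary. Surely,*

$$\mathcal V_t\le B+\frac{P\ln(1/\zeta)}{R}\qquad\text{for all }t\le T.$$

*With probability at least $1-\delta$, for all $t\le T$ and all $\tau$ with $b_t^\alpha(\tau)\le b$,*

$$R\,N_t\ \ge\ N_t(\tau)-4\zeta T-P/\alpha-3R\ell\ln T.$$

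*In particular, fix $\alpha$ and $\delta$, and let $T\to\infty$ with $\ln H\le\sqrt T$. Put $\omega:=(\ln\ell)/\ell$, and take $\zeta=1/\ell$, $B=\sqrt{\omega\alpha TL}$ and $b=\sqrt{\alpha TL/\omega}$. The two bounds become*

$$\mathcal V_t\le26\sqrt{\omega\alpha TL}+2\ln\ell=o\big(\sqrt{T\ln H}\big),\qquad N_t\ge\frac{N_t(\tau)-o(T)}{\ln\ln T}.\tag{7}$$

In (7), the comparators may have a larger violation than the learner, since $b\gg\sqrt{T\ln H}$.

**Remark** (strict control). Running Theorem 1 at a level $\alpha'\in(\beta,\alpha)$ gives $\mathrm{SR}_t\le\alpha$ on every path whenever $N_t\ge B/(\alpha-\alpha')$.

## 4 Lower Bounds

Call a randomized learner *$B$-valid* if $\mathbb E\mathcal V_T\le B$ on every fixed sequence. This is weaker than the pathwise guarantee of VoCA. It still implies $\mathbb E\mathcal V_t\le B$ for all $t$, because any prefix can be continued with rounds of error $1$.

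### 4.1 Results on the Ratio

**Theorem 3.** *The following hold even if the learner sees $e_t$ before it decides.*

*(a) Fix $0<\beta<\alpha<1$ and $1\le R<R^*(\alpha,\beta)$. There are $c>0$ and $H_0$ with the following property. For $H\ge H_0$, large $T$, and any $cT$-valid learner, there are a fixed sequence, a time $t$ and a threshold $\tau$ with*

$$b_t^\beta(\tau)=0,\qquad R\,\mathbb EN_t\le N_t(\tau)-cT.$$

*(b) Fix $\alpha,c,\nu\in(0,1)$. For large $T$, $H\ge T^c$, and any $T^{1-c}$-valid learner, there are a fixed sequence and a threshold $\tau$ with*

$$b_T^\alpha(\tau)=0,\qquad N_T(\tau)\ge\frac{\nu T}{8},\qquad \mathbb EN_T\le(1+\nu)^3\,\frac{N_T(\tau)}{\ln\ln T}.$$

Thus neither full feedback nor a much larger violation would improve the ratio in Theorem 1 or in (7).

**Remark** (feasibility at the final time only). Against thresholds that satisfy only $\mathrm{SR}_T(\tau)\le\beta$, the best possible fraction is $1-\beta/\alpha$, and VoCA attains it too. To see the limit, present $\lfloor\beta T/(\alpha+\gamma)\rfloor$ rounds of error $\alpha+\gamma$ and then rounds of error $0$. Always answering has $\mathrm{SR}_T\le\beta$, but a $B$-valid learner answers at most $B/\gamma$ rounds of the first part in expectation. For $1\le B=o(T)$ and $\gamma=\sqrt{B/T}$, this gives $\mathbb EN_T\le(1-\beta/\alpha+o(1))T$. Conversely, $u_s<\alpha$ only in firm rounds, so for any schedule (O) gives

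$$\alpha N_T\ge\sum_{s\le T}h_s(\tau)(\alpha-u_s)\ge(\alpha-\beta)N_T(\tau)-D.$$

### 4.2 Results on the Violation

**Theorem 4.** *Let $B\ge1$. Consider a learner in the protocol of Section 2 that has $\mathcal V_t\le B$ surely, for all $t\le T$ and all sequences.*

*(a) Suppose that $n:=\lceil2B/(1-\alpha)\rceil\le\min\{T,H-2\}$. There are a fixed sequence, a time $t$ and a threshold $\tau$ such that $\tau$ gives $\lfloor T/n\rfloor$ answers by time $t$, all with error $0$, while $N_t\le B/(1-\alpha)$ with probability at least $1/2$.*

*(b) If the scores are constant and the errors are independent $\mathrm{Bernoulli}(\alpha)$, then $\mathbb P(N_T\ge n)\le3B/\sqrt{\alpha(1-\alpha)n}$ for every $n>0$.*

By (a), the term of order $T/B$ in Theorem 1 is necessary when $B=o(\sqrt T)$ and the grid is fine enough. In (b), always answering has overdraft $O(\sqrt T)$ in probability, by Kolmogorov's maximal inequality. The answer guarantee in (7) therefore requires a pathwise violation bound of $\Omega(\sqrt{T/\ln\ln T})$. The bound in (7) is within a factor $O(\sqrt{\ln H\cdot\ln\ln\ln T})$ of this.

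## 5 Conclusion

Under adversarial bandit feedback, the SR violation can be bounded on every path, and below $\sqrt{T\ln H}$, by a learner with the optimal worst-case answer rate. The optimal ratio is $R^*(\alpha,\beta)$ when the comparator has a margin. Without a margin it is $\ln\ln T$ on fine grids.

**Limitation.** The learner needs $T$, and Theorem 1 needs $\beta$. The constants are not optimized, the gain in (7) is asymptotic, and we report no experiments. We do not know whether the factor $\ln H$ is necessary for thresholds. Theorem 3(b) uses a grid that grows with $T$, so a better ratio may be possible on a fixed grid.

## References

[1] M. Lee, Y. Jung, S. Park. Online conformal abstention under adversarial bandit feedback. *NeurIPS*, 2026. arXiv:2506.14067.

[2] Y. Geifman, R. El-Yaniv. Selective classification for deep neural networks. *NeurIPS*, 2017.

[3] Y. Abbasi Yadkori et al. Mitigating LLM hallucinations via conformal abstention. arXiv:2405.01563.

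[4] P. Humbert, U. Gazin, R. Heller, E. Roquain. Online selective conformal inference: adaptive scores, convergence rates and optimality. arXiv:2508.10336.

[5] H. Khosravi, X. Huo. Conformal selective acting: anytime-valid risk control for RLVR-trained LLMs. arXiv:2605.20270.

[6] S. Gollapudi, K. Kollias, K. Munagala, A. Sinop. Efficient online conformal selection with limited feedback. arXiv:2605.14953.

[7] V. Srinivas. Online conformal prediction with efficiency guarantees. *SODA*, 2026.

[8] A. Gangrade, A. Kag, A. Cutkosky, V. Saligrama. Online selective classification with limited feedback. *NeurIPS*, 2021.

[9] S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.

[10] N. Immorlica, K. Sankararaman, R. Schapire, A. Slivkins. Adversarial bandits with knapsacks. *Journal of the ACM*, 2022.

[11] M. Bernasconi, M. Castiglioni, A. Celli, F. Fusco. Bandits with replenishable knapsacks: the best of both worlds. arXiv:2306.08470.

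[12] R. Ao, H. Chen, D. Simchi-Levi, F. Zhu. Online resource allocation with average budget constraints. arXiv:2402.11425.

[13] M. Bienkowski, J. Dallot, D. Danelski, M. Pacut, S. Schmid. Competitive transaction admission in PCNs: online knapsack with positive and negative items. arXiv:2604.08205.

[14] D. Foster, R. Stine. $\alpha$-investing: a procedure for sequential control of expected false discoveries. *JRSS B*, 2008.

[15] R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.

[16] D. Helmbold, N. Littlestone, P. Long. Apple tasting. *Information and Computation*, 2000.

[17] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.

[18] Y. Bechavod, J. Lu, A. Roth. Dynamic regret bounds for online omniprediction with long term constraints. arXiv:2510.07266.

[19] E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

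[20] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[21] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

## A Proofs

### A.1 A Proof of Proposition 1

Let $\gamma=(\ln H/T)^{1/4}$, so that $2/\lambda\le\gamma\le1-\alpha$ for large $T$. Let

$$m=\Big\lceil T\Big(1-\frac{\beta}{\alpha+\gamma}\Big)\Big\rceil\le\Big(1-\frac\beta\alpha\Big)T+\frac{\gamma T}{\alpha}+1.$$

The first $m$ rounds have score $1/(H-1)$ and error $0$. The remaining rounds have score $0$ and error $\alpha+\gamma$. The partial sums of $e_s-\beta$ first decrease and then increase, ending at $(T-m)(\alpha+\gamma)-\beta T\le0$. Hence $b_T^\beta(0)=0$.

Suppose that the learner answers $m'\le m$ rounds of the first part and $X$ rounds of the second. The threshold $1/(H-1)$ answers exactly the first part, so (1) gives

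$$(1+\lambda)\mathrm{Reg}_T\ge(m-m')(1+\lambda\alpha)+X(\lambda\gamma-1)\ge X\lambda\gamma/2.$$

Thus $N_T\le m+4\,\mathrm{Reg}_T/\gamma$, and (2) completes the proof. ∎

### A.2 A Proof of Lemma 1

**Part (a).** Let $F$ be the number of firm rounds up to time $t$, and let $k$ satisfy $F_k\le F<F_{k+1}$. A firm round contributes $-\alpha$ to $\sum_sI_s(u_s-\alpha)$. An answered tentative round contributes the cost of the voucher it removes, or $0$ if the wallet is empty. By affordability,

$$\sum_{s\le t}I_s(u_s-\alpha)\le-\alpha F+\sum_{i=0}^k\mathrm{cost}(C_i)\le\mathrm{cost}(C_0).$$

Adding (U) proves (a).

**Part (b).** An answered round adds $R\ge1$ to $RN_t$ and at most $1$ to $N_t(\tau)$. The claim is therefore trivial if the learner has not abstained. Otherwise it suffices to prove it at the last abstention up to time $t$, where the overdraft is still at most $b$. So assume that $I_t=0$. Then round $t$ is tentative and $\theta_t<1$.

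Define $F$ and $k$ as in part (a). For $0\le i\le k$, let *epoch* $i$ consist of the rounds $s\le t$ at whose start $C_i$ is the most recent batch. The epochs are consecutive nonempty intervals, epoch $k$ contains $t$, and epoch $i$ contains at most $K_{i+1}$ firm rounds. Let $\phi_i$ be the smallest price in epochs $i,\dots,k$. Then

$$\alpha\le\phi_0\le\dots\le\phi_k<1.$$

*The learner's answers.* Consider a round in epochs $i,\dots,k$ with price $\phi_i$. At its start, $C_i$ has been issued and the wallet holds no value above $\phi_i$. Hence every voucher of $C_i$ above $\phi_i$ has been removed. Different vouchers are removed by different tentative answers, so

$$N_t\ge F+\sum_{i=0}^kn_i(\phi_i).\tag{8}$$

*The comparator's answers.* Let $x_i$ be the number of tentative rounds of epoch $i$ in which $\tau$ answers. By (O) and the overdraft bound, $\sum_{s\le t'}h_s(\tau)(u_s-\beta)\le b+D$ for all $t'\le t$. Each round counted by $x_i$ contributes at least $\phi_i-\beta$ to this sum, and each firm round contributes at least $-\beta$. Taking $t'$ at the end of epoch $j$ gives

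$$S_j:=\sum_{i=0}^j\big(x_i(\phi_i-\beta)-P_i\big)\le0\qquad(0\le j\le k).$$

We claim that

$$\sum_{i=0}^kx_i\le\sum_{i=0}^k\min\Big\{T,\frac{P_i}{\phi_i-\beta}\Big\}.\tag{9}$$

This is clear if one of the minima equals $T$. Otherwise the numbers $\mu_i=1/(\phi_i-\beta)$ are finite, positive and nonincreasing. With $\mu_{k+1}=0$, summation by parts gives

$$\sum_{i=0}^k(x_i-\mu_iP_i)=\sum_{j=0}^k(\mu_j-\mu_{j+1})S_j\le0,$$

which is (9).

Now apply (9), then (3), and finally $F_k\le F$ and (8):

$$N_t(\tau)\le F+\sum_{i=0}^kx_i\le F+R\sum_{i=0}^kn_i(\phi_i)+(R-1)F_k+\sum_{i=0}^kY_i\le RN_t+\sum_{i=0}^kY_i.$$

Since $F_k\le T$, this proves (b). ∎

### A.3 A Proof of Lemma 2

**First step: the weights stay positive.** Suppose that they are positive at time $t$. Then $a_t>0$, because $\tau=0$ answers. Since $\kappa\le1$, we have $-1<y_t\le\exp(\kappa)-1<2\kappa$, so $c_{t+1}>0$. If $h_t(\tau)=1$, then

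$$\frac{w_{t+1}(\tau)}{w_t(\tau)}=\frac{z_t-J_ty_t}{z_t-\sigma}.\tag{10}$$

This is positive, because $J_t=1$ implies $z_t>2\kappa$. The other weights do not change.

**Second step: condition (U).** Let $Z_t=c_t+\sum_\tau w_t(\tau)$. Then $Z_1=2$, and

$$Z_{t+1}=Z_t+c_tJ_ty_t+c_t(\sigma-J_ty_t)\le(1+\sigma)Z_t.$$

Hence, for all $t\le T$,

$$\ln Z_{t+1}\le\ln2+\tfrac14<1.\tag{11}$$

Since $\kappa\sum_{s\le t}J_s(e_s-u_s)=\ln c_{t+1}\le\ln Z_{t+1}$, we obtain $\sum_{s\le t}J_s(e_s-u_s)\le B$. If $I_s\ne J_s$, then $I_s=1$, $J_s=0$ and $u_s=1\ge e_s$. This proves (U).

**Third step: a one-round inequality.** Let $\mathbb E_t$ denote expectation given the past and the adversary's choice in round $t$. The quantities $z=z_t$, $p=p_t$ and $y=y_t$ are determined by this information, even though the learner may never observe $y$. If $h_t(\tau)=1$, then by (10),

$$\mathbb E_t\frac{w_t(\tau)}{w_{t+1}(\tau)}=\Big(1-\frac\sigma z\Big)\Big(1+\frac{py}{z-y}\Big),$$

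where $py/(z-y)$ is read as $0$ if $p=0$. Both factors are positive. We claim that $py/(z-y)\le ry+\sigma/z$.

If $y\ge0$, then either $p=0$ or $0<p\le r(z-2\kappa)\le r(z-y)$, and the claim follows.

If $y<0$, then $u_t>0$. The round is therefore tentative, so $p<1$ and $p\ge r(z-2\kappa)$. Also $|y|\le\kappa u_t\le\kappa\bar\theta\le\kappa$. Hence

$$\frac{py}{z-y}\le ry\,\frac{z-2\kappa}{z+|y|}=ry+\frac{r|y|(2\kappa+|y|)}{z+|y|}\le ry+\frac{3r\kappa^2\bar\theta}{z}=ry+\frac\sigma z.$$

Applying $1+x\le\exp(x)$ to both factors, we get for every $\tau$

$$\mathbb E_t\frac{w_t(\tau)}{w_{t+1}(\tau)}\le\exp\big(r\,h_t(\tau)\,y_t\big).$$

**Fourth step: condition (O).** By the third step,

$$M_t(\tau):=\frac{w_1(\tau)}{w_{t+1}(\tau)}\exp\Big(-r\sum_{s\le t}h_s(\tau)y_s\Big)$$

is a nonnegative supermartingale with $M_0(\tau)=1$. Ville's inequality states that such a process ever reaches a level $x$ with probability at most $1/x$. Take $x=H/\delta$ and a union bound over $\tau$. By (11), $\ln(w_{t+1}(\tau)/w_1(\tau))\le1+\ln H$. So with probability at least $1-\delta$, for all $t$ and $\tau$,

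$$-r\sum_{s\le t}h_s(\tau)y_s\le1+\ln(H^2/\delta).\tag{12}$$

Let $d=e_s-u_s\in[-1,1]$. Then $d^2\le|d|\le d+2\bar\theta$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$,

$$y_s\le\kappa d+\kappa^2d^2\le\kappa(1+\kappa)d+2\kappa^2\bar\theta.$$

Substituting this into (12) and dividing by $r\kappa=B/(12\bar\theta T)$ gives

$$(1+\kappa)\sum_{s\le t}h_s(\tau)(u_s-e_s)\le\frac{\bar\theta T}{B}\Big(14+12\ln\frac{H^2}{\delta}\Big)\le\frac{12\bar\theta TL}{B},$$

because $14\le12\ln4$. This implies (O). ∎

### A.4 A Proof of Corollary 1

Lemmas 1(a) and 2 give $\mathcal V_t\le B$. For any $\tau$,

$$\mathcal V_T-\mathcal V_T(\tau)=\sum_sI_s(e_s-u_s)+\sum_s(I_s-h_s(\tau))(u_s-\alpha)+\sum_sh_s(\tau)(u_s-e_s).$$

The middle sum is at most $0$, since tentative rounds have $u_s=\alpha$, and firm rounds have $u_s=0$ and $I_s=1$. On the event of Lemma 2, the total is at most $B+12\alpha TL/B$. Now use (1) and $N_T(\tau)-N_T\le T$. ∎

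### A.5 A Proof of Theorem 1

We first record the properties of the batches (4).

**Lemma 3.** *Let $g(u)=\min\{1,\beta+P/u\}$, with $g(0)=1$. Let $n(\phi)$ be the number of vouchers of $C(P,x)$ above $\phi$. Every voucher of $C(P,x)$ is at most $g(x)$, and for all $\phi\in[\alpha,1)$,*

$$\mathrm{cost}(C(P,x))\le\frac1R\int_x^{\max\{x,T\}}(g(u)-\alpha)_+\,du,\qquad\min\Big\{T,\frac P{\phi-\beta}\Big\}\le R\,n(\phi)+x+R.$$

*Proof.* The function $g$ is nonincreasing. So $g(x+Rj)\le g(x)$, and $(g(x+Rj)-\alpha)_+$ is at most the average of $(g-\alpha)_+$ over $[x+R(j-1),x+Rj]$. This gives the first two claims. Let $m=\min\{T,P/(\phi-\beta)\}$. Every $j\ge1$ with $x+Rj<m$ gives a voucher above $\phi$, and there are at least $(m-x)/R-1$ such $j$. ∎

**The constant $R^*$.** Put $\varepsilon=\alpha-\beta$. The function $\Gamma$ is continuous and nonincreasing, and $\Gamma(\alpha/\varepsilon)=0$. Hence $R^*$ exists and is at most $\alpha/\varepsilon$, and (5) holds with equality if $R^*>1$. Integration gives $\Gamma(1)=\beta\ln\frac{1-\beta}{\varepsilon}$, and

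$$\Gamma(R)=\beta\ln\frac{\beta}{\varepsilon(R-1)}-\beta+\varepsilon(R-1)\qquad\text{for }\frac1{1-\beta}\le R\le\frac\alpha\varepsilon.$$

In this range, $\Gamma(R)=\alpha R$ is equivalent to $(R-1)\exp(R-1)=(\beta/\varepsilon)\exp(-1-\alpha/\beta)$, which is (6).

**Violation.** By Lemma 3, a change of variables, and (5), $\mathrm{cost}(C_i)\le K\Gamma(R)/R\le\alpha K$ for $i\ge1$. The schedule is thus affordable, and Lemmas 1(a) and 2 give $\mathcal V_t\le B$.

**Answers.** Work on the event of Lemma 2, where $D=12TL/B$. Fix $t$ and $\tau$, and let $b=b_t^\beta(\tau)$. For $i\ge1$, Lemma 3 gives (3) with $Y_i=R$. For $i=0$, (3) holds with $Y_0=(b+D+\beta K)/\varepsilon$. Using $R\le\alpha/\varepsilon$ and $\sqrt T\le K\le2\sqrt T$,

$$\sum_{i:F_i\le T}Y_i\le\frac{b+D+\beta K}{\varepsilon}+\frac{RT}{K}\le\frac{b+D+3\alpha\sqrt T}{\varepsilon}.$$

Lemma 1(b) completes the proof. ∎

### A.6 A Proof of Theorem 2

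**The schedule.** Take $\beta=\alpha$ and $\Delta=\zeta T/(\ell\ln T)$, so that $R=(1+2/\ell)\ln(T/\Delta)$. Since $T\ge100$, we have $\ell\ge3/2$. Hence $R\ge\ell+2$ and $R-1\ge1+2/\ell$.

Let $K_1=\lceil\ell\rceil$ and $K_{i+1}=\lfloor(1+2/\ell)K_i\rfloor$. By induction $K_i\ge\ell$, and so

$$(1+1/\ell)K_i\le K_{i+1}\le(1+2/\ell)K_i\le(R-1)K_i\qquad(i\ge1).\tag{13}$$

If $i\ge1$ and $F_i\le T$, then $(1+1/\ell)^{i-1}\le T$, so $i\le1+2\ell\ln T$. Including $i=0$, at most $3\ell\ln T$ indices have $F_i\le T$. Define

$$C_0=C\big(P,\ P/\alpha+\zeta T\big),\qquad C_i=C\big(\alpha K_{i+1},\ K_{i+1}+\Delta\big)\quad(i\ge1).$$

**Violation.** By Lemma 3 and (13), all vouchers are at most $\min\{1,2\alpha\}$, and

$$\mathrm{cost}(C_0)\le\frac PR\ln\frac1\zeta,\qquad\mathrm{cost}(C_i)\le\frac{\alpha K_{i+1}}{R}\ln\frac T\Delta\le\alpha K_i\quad(i\ge1).$$

Lemmas 1(a) and 2 give the bound on $\mathcal V_t$.

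**Answers.** On the event of Lemma 2, (O) holds with $D=24\alpha TL/B$, so $P_0=b+D+\alpha K_1\le P$. Lemma 3 and (13) give (3) with $Y_0=P/\alpha+\zeta T+R$ and $Y_i=\Delta+R$ for $i\ge1$. Therefore

$$\sum_{i:F_i\le T}Y_i\le\frac P\alpha+\zeta T+3(\Delta+R)\,\ell\ln T=\frac P\alpha+4\zeta T+3R\ell\ln T,$$

and Lemma 1(b) applies.

**The special case.** Here $B\ge1$ for large $T$, $P=25b+2\alpha\ell$, and $\ell\le R=(1+o(1))\ell$. Hence

$$\mathcal V_t\le B+\omega P\le26\sqrt{\omega\alpha TL}+2\ln\ell.$$

The three subtracted terms are $o(T)$. Since $N_t(\tau)\le T$, the factor $1+o(1)$ in $R$ can be absorbed into the $o(T)$ term, which gives (7). ∎

### A.7 A Proof of Theorem 3

Call a round *perfect* if it has error $0$ and score $(H-2)/(H-1)$. Every threshold below $1$ answers it. Both parts use the following construction.

**Ladders.** Fix a prefix in which $M$ rounds are perfect and all other rounds have error at least $\alpha$. Take nonempty sets $\mathcal G_1,\dots,\mathcal G_n$ of grid points in $(0,1)$, each lying entirely below the next. Append $n$ stages, where the rounds of stage $k$ have score $\max\mathcal G_k$ and error $v_k$, with

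$$1\ge v_1\ge\dots\ge v_n\ge v_{n+1}:=\alpha.$$

The thresholds in $\mathcal G_k$ abstain in stages $1,\dots,k-1$ and answer in stage $k$.

Let $A_k$ be the learner's expected number of answers in stages $1,\dots,k$, with $A_0=0$. It does not depend on the rounds after stage $k$. If the learner is $B$-valid and the ladder ends by time $T$, then

$$\sum_{k=1}^nA_k(v_k-v_{k+1})=\sum_{k=1}^n(A_k-A_{k-1})(v_k-\alpha)\le B+\alpha M.\tag{14}$$

**Part (a).** Since $R<R^*$, we have $\Gamma(R)>\alpha R$. Approximating (5) by a Riemann sum, we find $\gamma>0$ and points $R-1=x_0<x_1<\dots<x_n=\beta/(\alpha-\beta)$ such that the errors $v_k=\min\{1,\beta+\beta/x_k\}$ satisfy

$$\sum_{k=1}^n(x_k-x_0)(v_k-v_{k+1})=\sum_{k=1}^n(x_k-x_{k-1})(v_k-\alpha)\ge R(\alpha+\gamma).\tag{15}$$

Put $\Lambda=1+x_1+\dots+x_n$, $m=\lfloor T/\Lambda\rfloor$, $c=\gamma/(4\Lambda)$ and $H_0=n+2$. Present $m$ perfect rounds, followed by a ladder with $\mathcal G_k=\{k/(H-1)\}$ whose $k$-th stage has $\lfloor x_km\rfloor$ rounds.

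At the end of stage $k$, the threshold $k/(H-1)$ has given $m+\lfloor x_km\rfloor$ answers. Its overdraft at level $\beta$ is zero, because $x_k(v_k-\beta)\le\beta$. Suppose that the claim fails at the end of every stage. Then $R(m+A_k)>m+x_km-1-cT$ for all $k$, so

$$A_k\ge m(x_k-x_0)/R-1-cT.$$

Substitute this into (14), and use (15) and $\sum_k(v_k-v_{k+1})\le1$. We get $(\alpha+\gamma)m-1-cT\le cT+\alpha m$, that is, $\gamma m\le2cT+1$. This is false for large $T$.

**Part (b).** We chain ladders. Each is preceded by so many perfect rounds that the learner's earlier savings are negligible. Let $\ell=\ln\ln T$ and

$$Q=\Big\lfloor\frac{\ln T}{\ell}\Big\rfloor,\qquad n=\Big\lfloor\frac{\ln Q}{\nu}\Big\rfloor,\qquad S=\frac{\nu T}{8},\qquad x_k=\frac SQ\exp(\nu k)\quad(1\le k\le n).$$

Let $q=\lceil1+1/\nu\rceil$ and $m_j=\lceil T^{1-c}/\alpha\rceil q^j$. For large $T$,

$$\nu n=(1+o(1))\ell,\qquad n^Q=T^{o(1)}\le H-2,\qquad\sum_{j\le Q}m_j=T^{1-c+o(1)},\qquad\frac SQ\le\lfloor x_k\rfloor\le S.$$

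Summing a geometric series also gives

$$T^{1-c}+\alpha(m_1+\dots+m_j)\le(1+\nu)\alpha m_j.\tag{16}$$

Start with $n^Q$ candidate grid points in $(0,1)$. Phase $j$ presents $m_j$ perfect rounds and splits the current candidates into $n$ consecutive sets $\mathcal G_k$ of equal size. Consider the ladder whose $k$-th stage has $\lfloor x_k\rfloor$ rounds of error $v_k=\alpha+\alpha m_j/x_k$, which is at most $1$ for large $T$. We cut this ladder after a stage $k_j$ chosen below, and keep $\mathcal G_{k_j}$ as the new candidates.

Stop as soon as $X:=\sum_j\lfloor x_{k_j}\rfloor$ reaches $S$. This takes at most $Q$ phases, and $X\le2S$. Since $1-\exp(-\nu)\ge\nu/(1+\nu)$, stages $1,\dots,k$ have at most $2x_k/\nu$ rounds in total. Whatever the choices $k_j$, the total length is therefore at most

$$\frac{2(2S+Q)}{\nu}+\sum_{j\le Q}m_j\le T.$$

In particular, the uncut ladder of each phase fits in the horizon, and (14) applies to it.

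For every $k\le n$ we have $v_k-v_{k+1}\ge\frac{\nu}{1+\nu}\cdot\frac{\alpha m_j}{x_k}$. So (14) and (16) give $\sum_kA_k/x_k\le(1+\nu)^2/\nu$. We can thus choose $k_j$ with

$$A_{k_j}\le\frac{(1+\nu)^2}{\nu n}\,x_{k_j}.$$

This choice depends only on expectations, so the resulting sequence is fixed in advance.

Fill the remaining rounds with score $0$ and error $1$. By validity, the learner answers at most $(T^{1-c}+\alpha\sum_jm_j)/(1-\alpha)$ of them in expectation. Altogether,

$$\mathbb EN_T\le\frac{(1+\nu)^2}{\nu n}(X+Q)+T^{1-c+o(1)}\le\frac{(1+\nu)^3X}{\ell}$$

for large $T$, where we used $X\ge S$.

A surviving candidate $\tau$ answers exactly the perfect rounds and the last stage of each phase. The last stage of phase $j$ adds at most $\alpha m_j$ to $\mathcal V_t(\tau)$, and the perfect rounds before it subtracted $\alpha m_j$. Hence $b_T^\alpha(\tau)=0$ and $N_T(\tau)\ge X\ge S$. ∎

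### A.8 A Proof of Theorem 4

**Part (a).** Present $n$ blocks of $\lfloor T/n\rfloor$ rounds, where block $k$ has score $k/(H-1)$ and error $1$. The learner surely gives at most $B/(1-\alpha)\le n/2$ answers in these blocks. So some block $k$ receives no answer with probability at least $1/2$.

Change the errors of block $k$ to $0$, and let $t$ be its last round. On the event above, the learner's observations up to time $t$ are unchanged, so $N_t\le B/(1-\alpha)$. Up to time $t$, the threshold $k/(H-1)$ answers exactly block $k$.

**Part (b).** Let $M=\sqrt{\alpha(1-\alpha)n}$. We may assume that $M>B\ge1$, since the claim is trivial otherwise. The process $X_t=B-\mathcal V_t$ is a nonnegative martingale with $X_0=B$, and $X_t^2-\alpha(1-\alpha)N_t$ is also a martingale.

Let $\rho$ be the first time that $X_t\ge M$, or $T$ if there is none. Then $0\le X_\rho\le M+1$, and optional stopping gives $\mathbb EX_\rho=B$ and

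$$\alpha(1-\alpha)\,\mathbb EN_\rho\le\mathbb EX_\rho^2\le(M+1)B.$$

By Markov's inequality,

$$\mathbb P(N_T\ge n)\le\mathbb P(X_\rho\ge M)+\mathbb P(N_\rho\ge n)\le\frac BM+\frac{(M+1)B}{M^2}\le\frac{3B}{M}.$$

This proves (b). ∎
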